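# Everything Not Forbidden Is Allowed: Steering Gradient Flows with a Single Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservation laws are the functions of the parameters that gradient flow preserves on every dataset. Even a complete list of them does not tell what a trained network retains from its initialization: completeness describes what can be reached by switching between datasets, whereas training uses only one. We close this gap for a class of deep nonlinear networks. We consider a tanh layer, followed by an analytic network satisfying explicit rank conditions, and a linear readout. We prove that, subject to a sign condition on the first layer, a generic target that can be reached by switching can also be reached by one gradient flow on one finite dataset. The data may be drawn from any distribution with an input density and finite moments, and only a bounded number of labels has to be changed. For tanh networks with at least two hidden layers, of any widths at least two, almost every initialization can thus be driven exactly to almost every target function. With low-rank factorized layers, the balancedness laws are the only obstruction, up to sign symmetries.

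## 1 Introduction

A trained neural network depends on its architecture, its initialization and its data. The theory of implicit bias looks for statements about it that hold whatever the data. The most basic object of this kind is the set of parameters to which training can converge from a given initialization, as the dataset varies. Conservation laws bound this set from outside. This article proves a matching bound from inside.

**Implicit bias.** One usually tries to describe the limit of training as the minimizer of a regularizer [7]. The natural candidate fails for matrix factorization [8], and no nontrivial regularizer exists for a ReLU neuron with the square loss [18]. Such results exclude one form of description. They leave room for other relations between the initialization and the limit, such as inequalities or bounds on the distance travelled.

**Conservation laws.** Linear and ReLU networks preserve balancedness between adjacent layers [2, 4]. Marcotte, Gribonval and Peyré [11] counted the independent conservation laws of a model through the Lie algebra generated by its gradient fields, and proved that the known laws are complete for two layers. Laws have since been classified for many other architectures and activations [12, 13, 17, 19, 20]. By the Chow–Rashevskii theorem [1], such a Lie algebra describes the points joined by *concatenating* flows on different datasets. It does not describe the limits of a single flow, which can obey further constraints (Example 2.2).

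**Steering by data.** Iterative machine teaching [9] and data ordering attacks [14] steer training by changing the data over time. Work on model-targeted poisoning [10] asks when a fixed dataset can make a target stationary. Stationarity does not imply that a nonconvex flow will travel to the target from a distant initialization. To our knowledge, no global result of that kind was known for deep networks.

### Contributions

Our main contributions are:

- to prove a global reachability theorem for a single gradient flow (Theorem 2.6), with random inputs and a number of modified labels that does not grow with the sample size;
- to show that a tanh layer can serve as a clock, so that fixed labels act as a time-dependent control (Propositions 3.1 and 3.6);
- to identify the scalar identity that every such control must satisfy, and to solve it (Lemma 3.5);
- to characterize the generic reachable parameters of deep tanh networks, with or without factorized layers (Theorem 4.2).

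## 2 Reachable Parameters for Gradient Flows

### 2.1 Gradient dynamics

A model $g(\theta,\cdot):\mathbb R^m\to\mathbb R^n$ is trained on a dataset $(x_i,y_i)_{i\le N}$ by the flow

$$\dot\theta=-\nabla\mathcal E(\theta),\qquad \theta(0)=\theta_0,\qquad \mathcal E(\theta):=\frac1{2N}\sum_{i=1}^N|g(\theta,x_i)-y_i|^2. \tag{1}$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. A *conservation law* is a $C^1$ function of $\theta$ that is constant along all these flows.

**Definition 2.1 (Reachability).** A parameter $\theta_1$ is *reachable* from $\theta_0$ if, for every $\varepsilon>0$, there is a dataset for which (1) converges to a limit $\theta_\infty$ with

$$g(\theta_\infty,\cdot)=g(\theta_1,\cdot)\qquad\text{and}\qquad|\theta_\infty-\theta_1|\le\varepsilon. \tag{2}$$

Every conservation law then takes the same value at $\theta_0$ and $\theta_1$. The converse can fail on an open part of a connected level set.

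**Example 2.2.** Let $g(\theta,x)=Uvx$ with $x\in\mathbb R$, $U\in\mathbb R^{2\times2}$ and $v\in\mathbb R^2$, and let $\theta_0=(I,0)$. The laws $U^\top U-vv^\top$ are complete [11, Corollary 4.4], and they give $U^\top U\succeq I$ along the flow.

A nonconstant cost has the form $\frac s2|Uv-y|^2+\text{const}$ with $s>0$, so $|\nabla\mathcal E|\ge s|Uv-y|$. Hence $Uv\to y$ and $\frac{d}{dt}|Uv-y|\le-|\dot\theta|$. For every dataset we obtain

$$|\theta_\infty-\theta_0|\le|U_\infty v_\infty|.$$

If $R\neq I$ is a rotation, no point near $(R,0)$ is therefore reachable. Yet $(R,0)$ and $\theta_0$ lie in the same component of a level set of the laws.

### 2.2 Models and leaves

**Assumption 2.3.** The model is

$$g(\theta,x)=A\,\Phi\big(\psi,\tanh(Vx+b)\big),\qquad V\in\mathbb R^{r\times m},\quad A\in\mathbb R^{n\times d},$$

where $\Phi:\mathbb R^p\times\mathbb R^r\to\mathbb R^d$ is real analytic, $m\ge3$ and $r,d\ge2$. All the parameters $V,b,\psi,A$ are trained.

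We write $\theta=(V,\eta)$, $\eta=(b,\psi,A)$ and $g(\theta,x)=G(\eta,Vx)$. The infinitesimal symmetries of $G$ form the space

$$\mathcal N(\eta):=\{w:\ \partial_\eta G(\eta,z)w=0\text{ for all }z\in\mathbb R^r\}.$$

The gradient of any cost lies in $W(\theta):=\mathbb R^{r\times m}\times\mathcal N(\eta)^\perp$.

**Definition 2.4 (Regular domain).** An open set $\Xi$ of parameters $\eta$, invariant under positive scalings of $A$, is *regular* if the following hold on $\Xi$.

1. The dimension of $\mathcal N(\eta)$ is constant, and its elements have zero $A$-component.
2. If $\partial_\eta G(\eta,\cdot)w$ is a constant function, then it is zero.
3. The functions $\partial_{z_i}\partial_{z_j}G(\eta,\cdot)$, $i\le j$, are linearly independent.

The first condition allows symmetries, hence conservation laws, as long as they do not involve the readout. The second excludes an output bias. The third requires the first-layer neurons to interact, and thus needs depth.

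**Definition 2.5 (Leaf).** A path in $\Xi$ is *horizontal* if $\dot\eta\perp\mathcal N(\eta)$. Two points are in the same *leaf* if a piecewise smooth horizontal path in $\Xi$ joins them.

For generic $V$, the gradients of costs span $W(\theta)$ (Corollary 3.2). Leaves are therefore the global counterparts of the level sets of the conservation laws counted in [11, Theorem 3.3].

### 2.3 From leaves to reachability

**Theorem 2.6.** *Under Assumption 2.3, let $\theta_0=(V_0,\eta_0)$ and $\theta_1=(V_1,\eta_1)$, with $\eta_0,\eta_1$ in the same leaf of a regular domain. Assume that:*

- *the $2r$ rows of $V_0$ and $V_1$ are linearly independent over $\mathbb Q$;*
- *for some $\xi\in\mathbb R^m$, one has $(V_0\xi)_j(V_1\xi)_j>0$ for all $j$.*

*Then $\theta_1$ is reachable from $\theta_0$.*

*More precisely, let $\varepsilon>0$, and let $(x_i,y_i)_{i\ge1}$ be i.i.d. with finite moments of all orders, the law $\mu$ of $x_i$ having a density. Almost surely there is $N_0$ such that, for every $N\ge N_0$, the first $N_0$ labels can be replaced so that (1) converges and (2) holds. If $\mathcal N=\{0\}$, one can ensure $\theta_\infty=\theta_1$.*

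The first hypothesis holds for almost every $(V_0,V_1)$. So does the second when $2r\le m$. For the networks of Section 4, the second can always be arranged by a sign symmetry, at any width.

## 3 Reachability using the First Layer as a Clock

This section gives the steps of the proof, which are assembled in Appendix F. We construct an ideal cost having a prescribed trajectory with a stable limit, and then approximate this cost by an admissible one. This general scheme is that of Enciso and Peralta-Salas [5] for steady Euler flows.

**Notations.** We work under the hypotheses of Theorem 2.6. After changing signs in $V$, $b$ and the second argument of $\Phi$, both $V_0$ and $V_1$ lie in the open convex cone $\mathcal C:=\{V:V\xi>0\}$. We set

$$Q(\theta):=\tfrac12\|g(\theta,\cdot)-g(\theta_1,\cdot)\|_\mu^2,$$

where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. The moment assumption makes $Q$ smooth. We let $e(\theta)$ be the vector with $A$-component $A$ and all other components zero. Then $e(\theta)\in W(\theta)$ and $\partial_\theta g\,e=g$.

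### 3.1 Costs that labels can produce

Expansions of tanh in exponentials are a classical tool for identifiability [15]. When all $z_j$ are large, analyticity gives

$$G(\eta,z)=\sum_{k\in\mathbb N^r}C_k(\eta)\exp(-2\langle k,z\rangle),\qquad C_k(\eta)\in\mathbb R^n. \tag{3}$$

Conditions 2 and 3 of Definition 2.4 say that the following holds for $S=\mathbb N^r\setminus\{0\}$:

$$\bigcap_{k\in S}\ker\partial C_k(\eta)=\mathcal N(\eta),\quad\text{and no nonzero quadratic form vanishes on }\{k\in S:C_k(\eta)\ne0\}. \tag{4}$$

For $f\in C_c^\infty(\mathbb R^m,\mathbb R^n)$, define

$$L_f(\theta):=\sum_{k\in\mathbb N^r}\langle C_k(\eta),f(V^\top k)\rangle.$$

On compact subsets of $\mathcal C$ we have $\langle V^\top k,\xi\rangle\ge c|k|$ with $c>0$, so this sum is locally finite. The points $V^\top k$ move during training. A fixed $f$ can thus exert different forces at different times.

Call $X\subset\mathbb R^m$ a *uniqueness set* if no nonzero analytic function on $\mathbb R^m$ vanishes on $X$. The next two results are proved in Appendix A.

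**Proposition 3.1.** *Let $X$ be a uniqueness set and let $\mathcal K\subset\mathcal C\times\Xi$ be compact. Then $L_f$ is a limit in $C^2(\mathcal K)$ of finite sums $\sum_i\langle c_i,g(\cdot,x_i)\rangle$ with $x_i\in X$.*

**Corollary 3.2.** *If $\eta\in\Xi$ and $V\in\mathcal C$ has $\mathbb Q$-independent rows, then the vectors $\partial_\theta g(\theta,x)^\top c$, for $x\in X$ and $c\in\mathbb R^n$, span $W(\theta)$. In particular, $\|g(\theta,\cdot)\|_\mu>0$.*

### 3.2 Stability of the target

The next lemma is a standard local convergence argument (Appendix B).

**Lemma 3.3.** *Let $\theta_*=(V_1,\eta_*)$, with $\eta_*\in\Xi$ and $g(\theta_*,\cdot)=g(\theta_1,\cdot)$. For every neighborhood $O$ of $\theta_*$, there are an open neighborhood $O'$ and constants $C,\iota>0$ with the following property. Suppose that $E$ is smooth on $O$, with*

$$\nabla E(\theta)\in W(\theta),\qquad\nabla E(\theta_*)=0,\qquad\|\nabla E-\nabla Q\|_{C^1(O)}\le\iota.$$

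*Then the gradient flow of $E$ from any $\theta\in O'$ stays in $O$ and has length at most $C|\theta-\theta_*|$. Its limit has first-layer matrix $V_1$ and realizes the function $g(\theta_1,\cdot)$.*

### 3.3 Choice of the path

For a path $\gamma=(V,\eta)$, write $\lambda_k(t):=V(t)^\top k$. Values at $t=\infty$ denote limits. Appendix C constructs the following path.

**Proposition 3.4.** *For every $\varepsilon>0$, there are a smooth path $\gamma:[0,\infty)\to\mathcal C\times\Xi$, times $0<t_*<T$ and a finite set $S\subset\mathbb N^r\setminus\{0\}$ with the following properties.*

*(a) We have $\gamma(0)=\theta_0$ and $\dot\gamma\in W(\gamma)$. On $[T,\infty)$, $\dot\gamma=-\nabla Q(\gamma)$. The path converges to a point $\theta_*=(V_1,\eta_*)\in\mathcal C\times\Xi$ satisfying (2).*

*(b) Property (4) holds at $\eta(t)$ for $t\in[0,T]$.*

*(c) For $t\in[0,T]$ and $k\in S$, we have $\operatorname{rank}\dot V(t)\ge2$ and $\dot\lambda_k(t)\ne0$. Moreover, $\lambda_k(t)\ne\lambda_l(s)$ for every $(l,s)\in\mathbb N^r\times[0,\infty]$ other than $(k,t)$.*

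*(d) The derivative of $|A(t)|$ is negative on $[0,t_*)$, positive on $(t_*,T]$, and vanishes to infinite order at $t_*$. The derivative of $\|g(\gamma(t),\cdot)\|_\mu$ is positive on $[t_*,T]$.*

### 3.4 Choice of the speed and of the cost

Every $L_f$ is linear in $A$, so $L_f=\langle\nabla L_f,e\rangle$. Along any path, the vector $F(t)=\nabla L_f(\gamma(t))$ must therefore satisfy

$$\frac{d}{dt}\langle F,e(\gamma)\rangle=\langle F,\dot\gamma\rangle. \tag{5}$$

Property (d), in which the readout first shrinks and then grows, lets us satisfy this identity by adjusting the speed. The identity is also sufficient. The proofs are in Appendices D and E.

**Lemma 3.5.** *There is a smooth function $\kappa:[0,\infty)\to(0,\infty)$, equal to $1$ on $[T,\infty)$, such that $F:=-\kappa\dot\gamma-\nabla Q(\gamma)$ satisfies (5).*

**Proposition 3.6.** *For this $F$, there is $f\in C_c^\infty(\mathbb R^m,\mathbb R^n)$ such that $\nabla L_f(\gamma(t))=F(t)$ for all $t\ge0$, and $L_f=0$ near $\theta_*$.*

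Thus $\nabla(Q+L_f)(\gamma)=-\kappa\dot\gamma$. Up to a change of time, $\gamma$ is the gradient flow of the fixed cost $Q+L_f$.

## 4 Reachable Parameters for Deep tanh Networks

Let $m\ge3$ and $n\ge1$. Consider $q\ge2$ hidden layers of widths $n_1,\dots,n_q\ge2$:

$$h^1=\tanh(Vx+b_1),\qquad h^l=\tanh(U_lh^{l-1}+b_l)\quad(2\le l\le q),\qquad g(\theta,x)=Ah^q.$$

Each $U_l$ is either trained directly, or *factorized* as $U_l=M_lR_l^\top$ with trained factors having $s_l$ columns, where $2\le s_l<\min(n_{l-1},n_l)$. A factorized layer conserves its balance [2, 4]

$$\Psi_l:=M_l^\top M_l-R_l^\top R_l.$$

Call $\eta$ *generic* if:

- all factors have full column rank, and $A$ has no zero column;
- each $U_l$ has $\mathbb Q$-independent rows and at most one zero entry.

A pair $(\theta_0,\theta_1)$ is *generic* if $\eta_0$ and $\eta_1$ are generic and the rows of $V_0$ and $V_1$ are jointly $\mathbb Q$-independent. Almost every pair is generic.

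### 4.1 The leaves

Generic identifiability of deep tanh networks goes back to Fefferman [6]. We need an infinitesimal version whose exceptional set does not disconnect the level sets. Appendix G obtains it from a theorem of Ax [3].

**Proposition 4.1.** *There is a regular domain containing all generic $\eta$. Two of its points are in the same leaf if and only if they have the same balances and, when $n=1$, the entries of their readouts have the same signs.*

### 4.2 The balances are the only obstruction

*Flipping* a hidden neuron means negating its incoming weights, its bias and its outgoing weights. This preserves the network function, the balances and genericity.

**Theorem 4.2.** *For a generic pair $(\theta_0,\theta_1)$, the following are equivalent:*

1. *$\Psi_l(\theta_0)=\Psi_l(\theta_1)$ for every factorized layer;*
2. *after flipping some neurons, $\theta_1$ is reachable from $\theta_0$.*

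*The dataset can then be obtained by changing labels as in Theorem 2.6.*

*Proof.* Conservation of the balances gives $2\Rightarrow1$. Conversely, choose $\xi$ orthogonal to no row of $V_0$ or $V_1$. Flip first-layer neurons of $\theta_1$ until $V_1\xi$ has the signs of $V_0\xi$. If $n=1$, also flip neurons of layer $q$ until the readouts have the same signs. Now apply Proposition 4.1 and Theorem 2.6. ∎

Without factorized layers, condition 1 is empty and $\mathcal N=\{0\}$ (Appendix G).

**Corollary 4.3.** *Suppose that no layer is factorized. For almost every $(\theta_0,\theta_1)$, there is a finite dataset on which gradient flow from $\theta_0$ converges exactly to $\theta_1$, up to flips.*

Consider, for instance, a continuous flip-invariant inequality between the initialization and the limit of such a network. If it holds for every dataset on which the flow converges, then it holds for all pairs of parameters, and so carries no information about training.

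## Conclusion

For the deep networks studied here, the conservation laws determine which generic targets training can reach, up to sign symmetries. Any finer constraint on the trained network has to involve the labels, since assumptions on the input density alone do not yield one.

The result is qualitative. We do not bound $N_0$, the size of the modified labels or the training time, and the limit is a local minimizer that need not be global. The proof uses the square loss and a tanh first layer. It does not cover ReLU networks, an output bias, or a single hidden layer, where (5) splits into one identity per neuron. These cases, and reachability under a prescribed bound on the labels, are left open.

## A Proof of Proposition 3.1 and Corollary 3.2

With $\zeta_j=\exp(-2z_j)$, we have

$$\tanh(z_j+b_j)=\frac{1-\exp(-2b_j)\zeta_j}{1+\exp(-2b_j)\zeta_j}.$$

Thus $G$ is analytic in $(\eta,\zeta)$ near $\zeta=0$, which gives (3). By Cauchy's estimates, there are $C,R$ such that $C_k$ and its first two derivatives are bounded by $CR^{|k|_1}$ on $\mathcal K$.

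*1st step: $X=\mathbb R^m$.* Take a basis $\xi_1,\dots,\xi_m$ near a large multiple of $\xi$, so that all entries of $V\xi_i$ are at least $1$ on $\mathcal K$. The functions $s_i(\lambda):=\exp(-2\langle\lambda,\xi_i\rangle)$ define a diffeomorphism $s:\mathbb R^m\to(0,\infty)^m$.

Fix an integer $M\ge1$ such that $\exp(2M)>2R$ and (3) holds near $\mathcal K$ when all $z_j\ge M$. Write $f=s_1^M\,(\tilde f\circ s)$, with $\tilde f$ smooth and compactly supported in $(0,\infty)^m$.

For a polynomial $p(s)=\sum_\alpha c_\alpha s^\alpha$ with coefficients in $\mathbb R^n$, put $x_\alpha:=M\xi_1+\sum_i\alpha_i\xi_i$. By (3),

$$\sum_\alpha\langle c_\alpha,g(\theta,x_\alpha)\rangle-L_f(\theta)=\sum_k s_1(V^\top k)^M\big\langle C_k(\eta),(p-\tilde f)(s(V^\top k))\big\rangle.$$

On $\mathcal K$ we have $0<s_i(V^\top k)\le\exp(-2|k|_1)$. The $C^2(\mathcal K)$ norm of the right side is therefore at most

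$$C'\,\|p-\tilde f\|_{C^2([0,1]^m)}\sum_k(1+|k|_1)^2\,2^{-|k|_1},$$

with $C'$ independent of $p$. Polynomials are dense in $C^2([0,1]^m)$, so this can be made arbitrarily small.

*2nd step: general $X$.* A continuous linear functional $\nu$ on $C^2(\mathcal K)$ is a finite sum of measures on $\mathcal K$ applied to derivatives. Since $g$ is jointly analytic and $\mathcal K$ is compact, the function $x\mapsto\nu(\langle c,g(\cdot,x)\rangle)$ is analytic on $\mathbb R^m$. If it vanishes on $X$, it vanishes everywhere. By the Hahn–Banach theorem, inputs in $X$ and inputs in $\mathbb R^m$ generate the same closed subspace. ∎

*Proof of Corollary 3.2.* The vectors in question lie in $W(\theta)$. Suppose that $(B,w)$ is orthogonal to all of them. By Proposition 3.1, the derivative of every $L_f$ at $\theta$ in the direction $(B,w)$ vanishes.

The points $V^\top k$ are distinct and locally finite. We can thus prescribe the value and derivative of $f$ at one of them, with $f=0$ near the others. It follows that $\partial C_k\,w=0$ for all $k$, and that $|B^\top k|^2=0$ whenever $C_k\ne0$. By (4), $w\in\mathcal N(\eta)$ and $B=0$.

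Finally, $A\ne0$ by regularity, so $e$ is a nonzero vector of $W(\theta)$. Hence $g=\partial_\theta g\,e$ is a nonzero analytic function of $x$, and its zero set is $\mu$-negligible. ∎

## B Proof of Lemma 3.3

By Corollary 3.2, there are finitely many scalar outputs $\phi_i=\langle c_i,g(\cdot,x_i)\rangle$ whose gradients form a basis of $W$ at $\theta_*$. They remain a basis nearby, since $\dim W$ is constant. Complete $\phi-\phi(\theta_*)$ to a chart, and take a small coordinate box inside $O$.

On this box, a function whose gradient lies in $W$ depends only on $\phi$. This applies to $E$, to $Q$, to the components of $g(\cdot,x)$, and to the entries of $V$.

The Hessian of $Q$ at $\theta_*$ is $\int\partial_\theta g^\top\partial_\theta g\,d\mu$. It is positive definite on $W(\theta_*)$, by Corollary 3.2 and analyticity. If the box and $\iota$ are small, $E$ is therefore uniformly strongly convex in $\phi$, with its minimum at $\phi(\theta_*)$. With $\Delta:=E-E(\theta_*)$ and constants independent of $E$,

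$$c|\phi-\phi(\theta_*)|\le\sqrt\Delta\le C|\theta-\theta_*|,\qquad|\nabla E|\ge c\sqrt\Delta.$$

While the flow is in the box, $\frac d{dt}\sqrt\Delta\le-\frac c2|\dot\theta|$ and $\dot\Delta\le-c^2\Delta$. The first inequality bounds the length, so the flow stays in the box if $O'$ is small. The second gives $\phi\to\phi(\theta_*)$. ∎

## C Proof of Proposition 3.4

We use the following *general position* fact. Let $Z\mapsto\Lambda_s(Z)$ be surjective affine maps between Euclidean spaces, depending smoothly on $j$ real parameters $s$. Let $\Sigma$ be a submanifold of the target, of codimension greater than $j$. Then, for almost every $Z$, we have $\Lambda_s(Z)\notin\Sigma$ for all $s$. Indeed, the manifold $\{(Z,s):\Lambda_s(Z)\in\Sigma\}$ has smaller dimension than the space of $Z$.

*1st step: a preliminary path and the set $S$.* Consider the ratio

$$\rho(\theta):=\|g(\theta,\cdot)\|_\mu/|A|.$$

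Fix $(b,\psi)=(b_0,\psi_0)$, let $V$ range over $\mathcal C$, and let $A$ range over a small ball around $A_0$. We claim that $\rho$ is not constant on this set. Otherwise the $d\times d$ matrix $\int\Phi\Phi^\top d\mu$ would equal $\rho(\theta_0)^2I_d$ for all $V\in\mathcal C$. As $V\to0$, this matrix tends to a matrix of rank at most one. This contradicts $d\ge2$ and $\rho(\theta_0)>0$.

All directions in $V$ and $A$ belong to $W$. We can therefore make an excursion from $\theta_0$ and back, tangent to $W$, on part of which $\rho$ increases. Follow it by a horizontal path from $\eta_0$ to $\eta_1$, moving $V$ linearly from $V_0$ to $V_1$.

At each $\eta\in\Xi$, some finite set satisfies (4). It still does so nearby, because (4) consists of maximal rank conditions. By compactness, one finite set $S$ works on a neighborhood of the whole path.

*2nd step: the final arc.* Let $K:=\nabla^2Q(\theta_1)$, which is positive definite on $W(\theta_1)$ and zero on its orthogonal complement. In this step, $e$ denotes $e(\theta_1)$. Put $\pi_k(V,\eta):=V^\top k$ and $w:=(B,0)-e$, with $B\in\mathbb R^{r\times m}$.

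For $t\in(0,\infty]$, the operators $K$ and $I-\exp(-tK)$ have positive definite compressions to the $V$-directions. By general position, for almost every $B$:

- the $V$-component of $Kw$ has rank at least two;
- $\pi_kKw\ne0$ and $\pi_k(I-\exp(-tK))w\ne0$, for all $k\in S$ and $t\in(0,\infty]$.

Choose such a $B$ small enough that $\langle e,Kw\rangle<0$ and $\langle Ke,Kw\rangle<0$.

Let $\theta^\delta=(V^\delta,\eta^\delta)$ be the gradient flow of $Q$ from $\theta_1+\delta w$. As $\delta\downarrow0$,

$$\delta^{-1}(\theta^\delta(t)-\theta_1)\longrightarrow\exp(-tK)w$$

in $C^1$ on bounded time intervals. The convergence is also uniform on $[0,\infty]$. Indeed, the right side tends to zero as $t\to\infty$, and Lemma 3.3 bounds the length remaining after time $t$ by $C|\theta^\delta(t)-\theta_1|$.

For small $\delta$ we thus obtain the following, for all $k\in S$.

(i) We have $\operatorname{rank}\dot V^\delta(0)\ge2$ and $\dot V^\delta(0)^\top k\ne0$. Also $V^\delta(t)^\top k\ne V^\delta(0)^\top k$ for $t\in(0,\infty]$. Here we use $C^1$ convergence near $t=0$ and uniform convergence elsewhere.

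(ii) For all $t\in[0,\infty]$, we have $V^\delta(0)^\top k\ne V^\delta(t)^\top l$ when $l\ne k$. For every $l$, we have $V^\delta(0)^\top k\ne V_0^\top l$ and $V_0^\top k\ne V^\delta(t)^\top l$. These inequalities hold at $\delta=0$ by rational independence, and only finitely many $l$ need checking.

(iii) Both $|A|$ and $\|g\|_\mu$ have positive derivative at $t=0$. Indeed, the gradients of $\frac12|A|^2$ and $\frac12\|g\|_\mu^2$ at $\theta_1$ are $e$ and $Ke$.

By Lemma 3.3, the limit of $\theta^\delta$ has the properties required in (a) when $\delta$ is small.

Append to the preliminary path the segment from $\theta_1$ to $\theta_1+\delta w$, then a short backward piece of $\theta^\delta$, and then the forward trajectory. Reparametrize so that all derivatives vanish at the corners. For some $T$, this gives a smooth path tangent to $W$ that equals $\theta^\delta(t-T)$ on a neighborhood of $[T,\infty)$. It satisfies (a), and also (b) for small $\delta$.

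*3rd step: general position.* Choose a smooth $\beta$ that is positive on $(0,T)$ and zero on $\{0\}\cup[T,\infty)$, with $\dot\beta(0)\ne0$. Replace $V(t)$ by

$$V(t)+\beta(t)(Z_0+tZ_1),\qquad Z_0,Z_1\in\mathbb R^{r\times m}.$$

For $t\in[0,T)$, the velocity $\dot V(t)$ is a surjective affine function of $Z=(Z_0,Z_1)$. The matrices of rank at most one form a finite union of submanifolds of codimension at least $(r-1)(m-1)\ge2$. The condition $\dot V^\top k=0$ has codimension $m$. Both are avoided for almost every $Z$.

Next, let $t\in(0,T)$, $k\ne0$ and $(l,s)\ne(k,t)$. The linear part of $\lambda_k(t)-\lambda_l(s)$ as a function of $Z$ is

$$Z_0^\top\big(\beta(t)k-\beta(s)l\big)+Z_1^\top\big(t\beta(t)k-s\beta(s)l\big),$$

where the terms in $l$ are absent if $s=\infty$. The two vectors in parentheses cannot both vanish, so this map is onto $\mathbb R^m$. There are at most two time parameters, and $m\ge3$. Hence almost every $Z$ avoids all these countably many types of coincidence.

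The other cases of (c) follow by exchanging the two pairs, from (i) and (ii), from the independence of the rows of $V_0$, or from $\lambda_0=0\ne\lambda_k$.

Take such a $Z$ small enough that the path stays in $\mathcal C\times\Xi$ and $\rho$ still increases somewhere on $(0,T)$. The rows of $V(t)$ are now $\mathbb Q$-independent for $t\in[0,T)$, and $\gamma(T)$ is near $\theta_1$. So $\rho>0$ on $[0,T]$, by Corollary 3.2.

*4th step: rescaling the readout.* The space $\mathcal N$ is unchanged when $A$ is rescaled, because its vectors have no $A$-component. Multiplying $A(t)$ by a smooth positive function, equal to $1$ at $0$ and near $[T,\infty)$, therefore preserves (a), (b), (c) and $\rho$. We are thus free to prescribe $a(t):=\log|A(t)|$, except at $0$ and near $T$.

Put $\varrho:=\log\rho(\gamma)$, and choose $t_*\in(0,T)$ with $\dot\varrho(t_*)>0$. On $(t_*,T]$, choose

$$\dot a>\max(0,-\dot\varrho),$$

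with $\dot a$ vanishing to infinite order at $t_*$. This is compatible with the prescribed values near $T$, by (iii). Taking $\dot a$ large in the middle of the interval ensures $a(t_*)<\log|A_0|$.

We can then extend $a$ to $[0,t_*]$ with $a(0)=\log|A_0|$ and $\dot a<0$ before $t_*$, again vanishing to infinite order at $t_*$. Since $\log\|g\|_\mu=a+\varrho$, property (d) follows. ∎

## D Proof of Lemma 3.5

Define

$$P(t):=\tfrac12\|g(\gamma(t),\cdot)\|_\mu^2-\tfrac12\|g(\theta_1,\cdot)\|_\mu^2,\qquad u(t):=\frac{\langle\dot\gamma,e(\gamma)\rangle}{|\dot\gamma|^2}.$$

The velocity never vanishes, by (c) and uniqueness for the flow of $Q$. The identity $\partial_\theta g\,e=g$ gives $\langle\nabla Q,e\rangle=Q+P$ along $\gamma$.

It suffices to find a smooth scalar function $H$ such that

$$u\dot H=H+P,\qquad\dot H<0,\qquad H=Q(\gamma)\ \text{ on }[T,\infty). \tag{6}$$

Indeed, with $\kappa:=-\dot H/|\dot\gamma|^2$, we get $\langle F,e\rangle=H-Q(\gamma)$ and $\langle F,\dot\gamma\rangle=\dot H-\frac d{dt}Q(\gamma)$. This is (5).

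By (d), $u$ is negative on $[0,t_*)$, positive on $(t_*,T]$, and vanishes to infinite order at $t_*$. Also $\dot P>0$ on $[t_*,T]$.

*1st step: to the right of $t_*$.* The function $Q(\gamma)$ solves (6) on $[T,\infty)$. The linear equation extends it smoothly to $(t_*,T]$. Differentiating gives

$$u\ddot H=(1-\dot u)\dot H+\dot P.$$

So $\ddot H>0$ at every zero of $\dot H$ in $(t_*,T]$. This is impossible at the largest such zero, since $\dot H(T)<0$. Hence $\dot H<0$ on $(t_*,T]$.

*2nd step: at $t_*$.* Let $H$ be any solution of the linear equation on either side of $t_*$, and put $D:=H+P$. We claim that $D$ and all its derivatives tend to zero at $t_*$.

Differentiating $u\dot D=D+u\dot P$ a total of $j\ge0$ times gives

$$uD^{(j+1)}=(1-j\dot u)D^{(j)}+R_j.$$

Here $R_j$ is $(u\dot P)^{(j)}$ plus a combination of products of derivatives of $u$ with lower derivatives of $D$. By induction on $j$, $R_j\to0$ at $t_*$.

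Introduce a time $\sigma$ by $dt/d\sigma=-u(t)$. On either side, $t\to t_*$ as $\sigma\to\infty$, and

$$\frac{dD^{(j)}}{d\sigma}=-(1+o(1))D^{(j)}+o(1).$$

Hence $D^{(j)}\to0$. Any two one-sided solutions therefore join smoothly, with $\dot H(t_*)=-\dot P(t_*)<0$.

*3rd step: to the left of $t_*$.* Take any solution on $[0,t_*)$. Its derivative is negative near $t_*$, by the second step. The homogeneous solution $\exp\big(\int_0^tds/u(s)\big)$ has negative derivative on all of $[0,t_*)$. Adding a large positive multiple of it gives $\dot H<0$ throughout. ∎

## E Proof of Proposition 3.6

We prescribe a potential to first order along curves and then extend it, as is done for potential wells in [16].

By (b) and (c), there is $\tau>0$ such that, on $I:=[0,T+\tau]$, the curves $\lambda_k$, $k\in S$, are disjoint embedded arcs, property (4) holds, and $\operatorname{rank}\dot V\ge2$. Write $F=(F_V,F_\eta)$. We have $F_\eta\perp\mathcal N$, and $F=0$ for $t\ge T$.

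We look for values $f_k(t)\in\mathbb R^n$ and Jacobians $J_k(t)\in\mathbb R^{n\times m}$ of $f$ at $\lambda_k(t)$ satisfying

$$\sum_{k\in S}\partial C_k^\top f_k=F_\eta,\qquad\sum_{k\in S}k\,C_k^\top J_k=F_V,\qquad J_k\dot\lambda_k=\dot f_k. \tag{7}$$

*1st step: the values.* By (4), the linear map in the first equation has range $\mathcal N^\perp$, hence constant rank. Its pseudoinverse gives smooth solutions $f_k$ that vanish for $t\ge T$.

Since $C_k$ is linear in $A$, we have $\sum_k\langle C_k,f_k\rangle=\langle F,e\rangle$. Differentiating and using (5) yields

$$\sum_{k\in S}\langle C_k,\dot f_k\rangle=\langle F_V,\dot V\rangle. \tag{8}$$

*2nd step: the Jacobians.* Set

$$J_k:=\frac{\dot f_k\dot\lambda_k^\top}{|\dot\lambda_k|^2}+C_k\nu_k^\top,\qquad\nu_k\perp\dot\lambda_k.$$

The third equation of (7) holds. The second becomes

$$\sum_{k\in S}|C_k|^2\,k\nu_k^\top=F_V-\sum_{k\in S}\langle C_k,\dot f_k\rangle\frac{k\dot\lambda_k^\top}{|\dot\lambda_k|^2}. \tag{9}$$

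The right side is orthogonal to $\dot V$, by (8). The left side, as a function of $(\nu_k)$, also takes its values in $\dot V^\perp$. We show that its range is all of $\dot V^\perp$.

Let $B$ be orthogonal to this range. Then $B^\top k$ is parallel to $\dot V^\top k$ whenever $k\in S$ and $C_k\ne0$. The $2\times2$ minors of $(B^\top k,\dot V^\top k)$ are quadratic forms in $k$. By (4), they vanish for all $k\in\mathbb R^r$.

Thus $B^\top k=c(k)\dot V^\top k$ whenever $\dot V^\top k\ne0$. If $\dot V^\top k$ and $\dot V^\top l$ are independent, considering $k+l$ gives $c(k)=c(l)$. Since $\operatorname{rank}\dot V\ge2$, the function $c$ is constant and $B=c\dot V$, as required.

So (9) is solvable and has constant rank. The pseudoinverse gives smooth $\nu_k$ that vanish for $t\ge T$.

*3rd step: extension.* Extend each arc slightly beyond its endpoints, together with $f_k$ and $J_k$. In a tubular neighborhood of the arc $\lambda_k$, let $t(\lambda)$ be the parameter of the nearest point. Define

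$$f(\lambda):=f_k(t(\lambda))+J_k(t(\lambda))\big(\lambda-\lambda_k(t(\lambda))\big).$$

By the third equation of (7), this function has value $f_k(t)$ and Jacobian $J_k(t)$ at $\lambda_k(t)$, for $t\in I$.

Consider the sets

$$\Gamma:=\bigcup_{k\in S}\lambda_k([0,T]),\qquad\Gamma':=\bigcup_{k\in S}\lambda_k([T+\tau,\infty])\ \cup\ \bigcup_{k\notin S}\lambda_k([0,\infty]).$$

The first is compact. The second is closed, being a locally finite union of compact sets. They are disjoint by (c).

Multiply $f$ by a smooth cutoff, compactly supported in the tubular neighborhoods, equal to $1$ near $\Gamma$ and to $0$ near $\Gamma'$. The prescribed values and Jacobians are unchanged, since they vanish for $t\ge T$. By (7), $\nabla L_f(\gamma(t))=F(t)$ for all $t$. All points $\lambda_k(\infty)$ lie in $\Gamma'$, so $L_f=0$ near $\theta_*$. ∎

## F Proof of Theorem 2.6

*1st step: reduction to approximation.* Apply Proposition 3.4 with $\varepsilon/2$, and then Lemma 3.5 and Proposition 3.6. The gradient flow of $Q+L_f$ from $\theta_0$ follows $\gamma$ and converges to $\theta_*$.

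Let $\mathcal K\subset\mathcal C\times\Xi$ be a compact neighborhood of the closure of this path. Let $O\subset\mathcal K$ be a ball around $\theta_*$, of radius less than $\varepsilon/2$, on which $L_f=0$. Take $O'$ from Lemma 3.3.

The flow of $Q+L_f$ enters $O'$ in finite time. By Grönwall's inequality, so does the flow of any cost whose gradient is close enough to $\nabla(Q+L_f)$ on $\mathcal K$. By Lemma 3.3, it now suffices to choose labels such that

$$\nabla\mathcal E(\theta_*)=0\qquad\text{and}\qquad\|\nabla\mathcal E-\nabla(Q+L_f)\|_{C^1(\mathcal K)}\ \text{ is small enough}. \tag{10}$$

*2nd step: choice of the labels.* By the strong law of large numbers in $C^2(\mathcal K)$, the cost with the original labels converges almost surely to $Q+L+\text{const}$, where

$$L(\theta):=\mathbb E\,\langle g(\theta,x),g(\theta_1,x)-y\rangle.$$

Replacing $y_i$ by $y_i-Nc_i$ for $i\le N_0$ adds $\sum_{i\le N_0}\langle c_i,g(\cdot,x_i)\rangle$ to the cost, up to a constant.

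Almost surely, $X:=\{x_i:i\ge1\}$ is dense in the support of $\mu$. This support has positive Lebesgue measure, so $X$ is a uniqueness set. The closed span of the functions $\langle c,g(\cdot,x_i)\rangle$ contains $L_f$, by Proposition 3.1. It also contains $L$, which is an integral of elements of this closed span.

A fixed finite sum therefore approximates $L_f-L$ to any desired accuracy in $C^2(\mathcal K)$. This gives the second part of (10) for all large $N$.

The remaining gradient $\nabla\mathcal E(\theta_*)$ is a small vector of $W(\theta_*)$. By Corollary 3.2, finitely many inputs, chosen in advance, provide gradients spanning this space. A proportionally small change of their coefficients $c_i$ cancels the gradient exactly. This proves (10), and hence (2), for $N\ge N_0$ with $N_0$ large enough.

If $\mathcal N=\{0\}$, the map $\phi$ of Appendix B is a chart near $\theta_1$. For small $\varepsilon$, property (2) then forces $\theta_\infty=\theta_1$. ∎

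## G Proof of Proposition 4.1

We regard the preactivations $p^l_j$ and activations $h^l_j=\tanh p^l_j$ as functions of $z\in\mathbb R^r$, where $r=n_1$ and $p^1=z+b_1$. In the first three steps, $\eta$ is generic.

*1st step: algebraic independence.* We use the following case of Ax's theorem [3, Theorem 3]. If analytic functions $u_1,\dots,u_J$ on $\mathbb R^r$ are $\mathbb Q$-linearly independent modulo constants, and their Jacobian has rank $r$, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_J,\exp u_1,\dots,\exp u_J)\ge J+r.$$

We prove by induction on $l$ that the entries of $z,h^1,\dots,h^l$ are algebraically independent. Assume this for $l-1$. The rows of each $U_i$ are $\mathbb Q$-independent, so the entries of $2p^1,\dots,2p^l$ are $\mathbb Q$-independent modulo constants. Apply Ax's theorem to these $J=n_1+\dots+n_l$ functions. The resulting field is generated by the $J+r$ entries of $z,h^1,\dots,h^l$, which are therefore algebraically independent.

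*2nd step: the kernel.* A first-order variation of $\eta$ gives

$$\delta G=\sum_j\Big(\delta A_j\,h^q_j+A_j\big(1-(h^q_j)^2\big)\delta p^q_j\Big).$$

Here $A_j\ne0$ is the $j$-th column of $A$, and $\delta p^q_j$ is a polynomial in the earlier activations. Suppose that $\delta G$ is constant. The coefficients of $(h^q_j)^2$ and $h^q_j$ give $\delta p^q=0$ and $\delta A=0$, so the constant is zero.

The equation $\delta p^q=0$ has the same form, with $U_q$ in place of $A$ and the additional constant $\delta b_q$. No $U_l$ has a zero column. Descending through the layers, we get

$$\delta G\text{ is constant}\iff\delta A=0,\quad\delta U_l=0,\quad\delta b_l=0\ \text{ for all }l. \tag{11}$$

*3rd step: second derivatives.* Suppose that $\sum_{i,j}B_{ij}\partial_{z_i}\partial_{z_j}G=0$, with $B$ symmetric. For each neuron $u$ of layer $q$, the coefficient of $(h^q_u)^3$ gives

$$(\nabla p^q_u)^\top B\,\nabla p^q_u=0.$$

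We have $\partial_{z_j}p^q_u=(1-(h^1_j)^2)\pi_{uj}$. Here $\pi_{uj}$ is a sum over the paths from neuron $j$ of the first layer to $u$. Each path contributes the product of its weights and of the factors $1-h^2$ at its intermediate neurons. By algebraic independence, $B_{ij}\pi_{ui}\pi_{uj}=0$. For the same reason, $\pi_{uj}\ne0$ as soon as one path has only nonzero weights.

Each layer $l\ge2$ contains a neuron whose incoming weights are all nonzero. Chaining these neurons gives a $u$ with $\pi_{uj}\ne0$ for every $j$. Hence $B=0$.

*4th step: the regular domain.* Let $\Xi_0$ be the open set where the factors have full column rank and $A$ has no zero column. On $\Xi_0$, the right side of (11) defines a space of constant dimension $\sum_ls_l^2$, the sum being over factorized layers.

Let $\Xi\subset\Xi_0$ be the set where (11) and condition 3 of Definition 2.4 hold. These are maximal rank conditions, invariant under scaling of $A$. So $\Xi$ is open and regular, and it contains all generic points.

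*5th step: connectedness.* Let $\mathcal L\subset\Xi_0$ be obtained by fixing the balances and, when $n=1$, the signs of $A$. Horizontal paths in $\Xi$ preserve these data.

For one factorized layer with $s$ columns, the level set $\{M^\top M-R^\top R=\Psi\}$ is a manifold of codimension $s(s+1)/2$. By polar decomposition, it is a product of two Stiefel manifolds and the convex set $\{\Gamma\succ0:\Gamma-\Psi\succ0\}$. It is connected, because $s<\min(n_{l-1},n_l)$. The admissible readouts also form a connected set. Thus $\mathcal L$ is a connected manifold.

On such a level set, $(M,R)\mapsto MR^\top$ is a submersion onto the manifold of matrices of rank $s$, since the horizontal space is tangent to the level set. Consider the conditions that $k^\top U_l=0$ for a given nonzero rational $k$, or that two given entries of $U_l$ vanish. Each has codimension at least two among all matrices. The same holds among matrices of rank $s\ge2$: in terms of the factors, the conditions are $k^\top M=0$ and the vanishing of two distinct irreducible quadratic forms.

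Hence $\mathcal L\setminus\Xi$ is closed in $\mathcal L$ and lies in a countable union of submanifolds of codimension at least two. By general position, $\mathcal L\cap\Xi$ is connected.

*6th step: horizontal paths.* For a factorized layer, the horizontal space is spanned by the gradients of the entries of $MR^\top$. By [11, Proposition 4.3], the Lie algebra they generate has, at factors of rank $s$, a trace of dimension

$$(n_{l-1}+n_l)s-s(s+1)/2.$$

This is the dimension of the level set. All directions in the other parameters are horizontal. The horizontal fields and their iterated brackets therefore span the tangent space of the connected manifold $\mathcal L\cap\Xi$ at every point. By the Chow–Rashevskii theorem [1], any two of its points are joined by a piecewise smooth horizontal path. So $\mathcal L\cap\Xi$ is a leaf. ∎
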